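# Certifiable Hierarchical Clustering for Directed Networks: A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlsson, Mémoli, and Segarra call a hierarchical clustering method for directed networks robust if it is excisive, linear scale preserving, and stable. These requirements leave a vast family of methods, and they asked for further practical properties that would narrow it. We propose two such properties and determine exactly which methods have them. A method is *certifiable* if one can compute in polynomial time how many nodes, or links, must be deleted to undo a given merger. It is *reducible* if hidden nodes can always be replaced by pairwise connections between the visible ones. We prove a dichotomy for all methods that satisfy the axioms of value and transformation. Either the mergers of the method are decided by reachability, and it is reducible and certifiable, or it is not reducible and both deletion problems are NP-hard to approximate within some constant factor. The robust methods of the first kind are exactly those that apply nonreciprocal clustering after reweighting each pair of nodes. They are parametrized by one function of one variable, which can be read off from three-node networks. Reciprocal clustering is the only one with finitely many representers. Reciprocal and nonreciprocal clustering are the only ones that commute with every change of scale.

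## 1. Introduction

For finite metric spaces, the axiomatic study of hierarchical clustering ends in a uniqueness theorem: a few natural requirements single out single linkage [7]. For directed networks it does not. The axioms of value and transformation define the *admissible* methods, and they only confine the output between two extremes, reciprocal and nonreciprocal clustering [10]. Carlsson, Mémoli, and Segarra [11] added three robustness properties and related them to a generative model, in which a method is specified by a collection of example networks called representers. The collection is almost arbitrary, so the choice of a method is still wide open. They close by asking for additional practical properties that give a tighter characterization, and for the resulting conditions on representers. They mention invariance under nonlinear changes of scale as one candidate.

We answer these questions by following two concerns of [11] one step further. The first is noise. Stability controls small errors in all dissimilarities, but it says nothing about a few gross errors, such as outlying nodes or spurious links. A single spurious link can merge two clusters under any admissible method. What a user can hope for is to *check*, on the data at hand, how many such errors it would take to explain a merger. The second concern is locality. Excisiveness allows one to discard the nodes outside a cluster. One would also like to eliminate an arbitrary set of nodes and retain its effect on the rest, as Kron reduction does for electrical networks [14].

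One of these demands is computational and the other structural. They turn out to select the same methods, and among robust methods these form a small explicit family.

**Contributions.** There are three main results.

i) We prove a dichotomy for all admissible methods (Theorem 5.1). The *chain methods*, whose mergers are decided by reachability, are reducible and can be certified by minimum cuts. Every other method is irreducible, and certifying it against node deletions or against link deletions is NP-hard. We assume no finite description of the method, nor even that it is computable.

ii) We list the robust chain methods (Theorem 5.2). Each replaces $A(x,x')$ by a function of $A(x,x')$ and $A(x',x)$ and then applies nonreciprocal clustering.

iii) We deduce uniqueness theorems for the two classical methods (Corollary 5.3). In particular, the axioms of value and transformation, reducibility, and invariance under all changes of scale are satisfied by exactly two methods.

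**Related work.** The axiomatic approach goes back to Kleinberg [17], and representers and excisiveness to [8]. Intermediate admissible methods were constructed in [9], and further generative descriptions appear in [1, 20]. A recent axiom system for hierarchies also admits uncountably many methods [18]. The uniqueness result for directed networks in [10] requires a different axiom of value, which we leave unchanged here.

In database theory, the least number of deletions that falsifies a query is called its resilience [15]. Complexity dichotomies are known for two-way regular path queries [6] and for unions of conjunctive queries on digraphs [5]; see also [3]. These concern queries with a finite description of a prescribed form, which the clustering axioms do not supply. The theorem of Lewis and Yannakakis [19] covers all hereditary graph properties, but treats node deletion without distinguished nodes. Amarilli and Ceylan [2] cover all homomorphism-closed queries, but for probabilistic evaluation.

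Our reduction uses the principle that a gadget violating submodularity encodes maximum cut. We take it from the work of Dahlhaus et al. on multiterminal cuts [13]; see also [12]. The new difficulty is to find such a gadget, and to combine copies of it, for a method known only through two axioms. Reducibility is analogous to the decomposability of constraints into binary ones [16].

**Paper outline.** Section 2 fixes notation. Section 3 defines certifiability and reducibility, and Section 4 constructs methods with both properties. Section 5 states that there are no others. Section 6 applies the classification to methods from the literature. The longer proofs are in Appendix A.

## 2. Preliminaries

A *network* $N=(X,A)$ is a finite set with a function $A:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. A *method* $\mathcal H$ assigns to each network an ultrametric $u_N$ on $X$. Nodes $x,x'$ are *merged* at resolution $\delta$ if $u_N(x,x')\le\delta$. This is an equivalence relation, and its classes are the *clusters* at $\delta$. A map $\phi:(X,A)\to(Y,A')$ is *dissimilarity reducing* if $A'(\phi(x),\phi(x'))\le A(x,x')$ for all $x,x'$. When such a map exists, we say that the first network *maps to* the second.

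### 2.1. Admissible and robust methods

A method is *admissible* if it satisfies two axioms.

*(A1) Value.* The nodes of a two-node network with dissimilarities $a,b$ merge at $\max(a,b)$.

*(A2) Transformation.* If $\phi:N\to N'$ is dissimilarity reducing, then $u_{N'}(\phi(x),\phi(x'))\le u_N(x,x')$ for all $x,x'$.

Nonreciprocal clustering $\mathcal H^{\rm NR}$ has as clusters at $\delta$ the strong components of the digraph $\{(x,x'):A(x,x')\le\delta\}$. Reciprocal clustering $\mathcal H^{\rm R}$ has the connected components of the graph of pairs whose two dissimilarities are at most $\delta$.

A method is *robust* if it has the following properties.

*(P1) Excisiveness.* For every cluster $Y$ of $N$, the output on the subnetwork induced by $Y$ is the restriction of $u_N$.

*(P2) Linear scale preservation.* Multiplying $A$ by a positive constant multiplies $u_N$ by that constant.

*(P3) Stability.* The method is Lipschitz for the distance
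$$d_{\mathcal N}\big((X,A),(Y,A')\big)=\tfrac12\min_R\ \max_{(x,y),(x',y')\in R}|A(x,x')-A'(y,y')|,$$
where $R\subseteq X\times Y$ ranges over the relations that project onto both $X$ and $Y$.

Both $\mathcal H^{\rm R}$ and $\mathcal H^{\rm NR}$ are admissible and robust [11, Sections 2 and 3].

We need *(P4) representability* only for finite collections. A representer $\omega$ is a weakly connected network in which some dissimilarities may be undefined. For a finite collection $\Omega$, the method $\mathcal H^\Omega$ merges two nodes at $\delta$ if they are joined by a sequence of overlapping images of dissimilarity reducing maps $\delta\cdot\omega\to N$, with $\omega\in\Omega$. From the main theorem of [11] we use only that an admissible method of this form satisfies (P1) and (P2).

### 2.2. Links, labels, and cuts

To speak of deleted links we allow infinite dissimilarities. For an admissible method, define $u_{(X,A)}$ as the limit of $u_{(X,\min(A,M))}$ as $M\to\infty$. By (A2) the limit exists in $[0,\infty]$. Both axioms and the strong triangle inequality pass to the limit.

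A pair of distinct nodes is a *link* unless both of its dissimilarities are infinite. To *delete* a link is to make both infinite. The *label* of a link, read from $x$ to $x'$, is $(A(x,x'),A(x',x))$. The transpose of $q=(a,b)$ is $q^T=(b,a)$, and labels are ordered coordinatewise. A *chain* is a sequence of nodes in which consecutive nodes are linked. Its labels are read in the direction of travel. In our constructions, pairs that are not mentioned are not linked.

A *cut from $x$ to $x'$* is a node set $K$ that contains $x$ and not $x'$. Its *label set* consists of the labels of the links from $K$ to its complement. Comparison with two-node networks gives two facts, valid for every admissible method.

**(F1)** The ends of a link with label at most $(\delta,\delta)$ are merged at $\delta$.

**(F2)** If all dissimilarities from $K$ to its complement exceed $\delta$, then no node of $K$ is merged at $\delta$ with a node outside $K$.

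## 3. Certifiable and reducible hierarchical clustering methods

### 3.1. Certifiability

Consider a network, two nodes $x,x'$, and a resolution $\delta$. Let a set of *suspects* be given, consisting either of nodes other than $x,x'$ or of links. The *breakdown number* is the least number of suspects whose deletion leaves $x$ and $x'$ unmerged at $\delta$. It is $\infty$ if no deletion does so. If it exceeds $k$, then the merger cannot be an artifact of $k$ corrupted suspects.

A *palette* is a finite set $\Pi\subset(0,\infty)$. A network is *over* $\Pi$ if its off-diagonal dissimilarities lie in $\Pi\cup\{\infty\}$.

*(P5) Certifiability.* A method is *node-certifiable* if, for every $\delta>0$ and every palette $\Pi$, some polynomial-time algorithm computes breakdown numbers at $\delta$ for networks over $\Pi$ with suspect nodes. It is *link-certifiable* if the same holds with suspect links.

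Fixing $\delta$ and $\Pi$ avoids any assumption on how real numbers are encoded. It also makes the requirement weak, which strengthens the hardness theorem below.

### 3.2. Reducibility

A *piece* is a network with a distinguished set of pairwise unlinked nodes, its *terminals*. Its other nodes are *hidden*. If $C$ is a network that meets a piece $Y$ exactly in the terminals, we can form the union $C\cup Y$. Two pieces $Y,Y'$ with the same terminals are *equivalent* if, for every such $C$, the outputs on $C\cup Y$ and $C\cup Y'$ agree on the nodes of $C$. A piece is a *mesh* if each connected component of its hidden nodes is linked to at most two terminals.

*(P6) Reducibility.* A method is *reducible* if every piece is equivalent to a mesh.

Thus the influence of hidden nodes can be accounted for one pair of terminals at a time. This requirement is also weak, since the connection between two terminals may be a network of any size.

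## 4. Chain methods

Nonreciprocal clustering asks for two chains from $x$ to $x'$, one with small forward dissimilarities and one with small backward dissimilarities. Reciprocal clustering asks for one chain on which both are small. We allow any list of demands of this kind.

*(P7) Chain methods.* An admissible method is a *chain method* if for every $\delta>0$ there is a family $\mathcal F_\delta$ of finite sets of labels with the following property. In every network, distinct nodes $x,x'$ are merged at $\delta$ if and only if, for each $Q\in\mathcal F_\delta$, some chain from $x$ to $x'$ has no label in $Q$.

Equivalently,
$$u_N(x,x')>\delta\iff\text{some cut from $x$ to $x'$ has its label set inside a member of }\mathcal F_\delta. \tag{1}$$

**Proposition 4.1.** *Every chain method is node-certifiable, link-certifiable, and reducible.*

*Proof.* Fix $\delta$ and $\Pi$. There are finitely many labels over $\Pi$, so $\mathcal F_\delta$ may be replaced by a fixed finite family. For each member $Q$, form the digraph of ordered links whose labels lie outside $Q$. A deletion undoes the merger exactly when it destroys all paths from $x$ to $x'$ in one of these digraphs. Hence the breakdown number is the least of finitely many minimum cuts, with capacity one on suspects and infinite capacity elsewhere.

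Given a piece, consider the chains without repeated nodes that join two terminals through hidden nodes. Form a mesh by giving each of them its own copy of its inner nodes. For every $Q$, the mesh and the piece offer the same connections between terminals by chains that avoid $Q$. They are therefore equivalent. ∎

### 4.1. Reweighted nonreciprocal methods

A *profile* is a nondecreasing function $g:(0,1]\to(0,1]$ such that $g(1)=1$ and $g(r)/r$ is nonincreasing. Put $f_g(0,0)=0$ and, for $a,b>0$,
$$f_g(a,b)=\begin{cases}a,&a\ge b,\\ b\,g(a/b),&a<b.\end{cases}$$
Define
$$\mathcal H^g(X,A)=\mathcal H^{\rm NR}(X,A_g),\qquad A_g(x,x')=f_g\big(A(x,x'),A(x',x)\big). \tag{2}$$
The profile sets the penalty that a strong connection pays for being poorly reciprocated. The profile $g(r)=r$ gives $\mathcal H^{\rm NR}$, and $g\equiv1$ gives $\mathcal H^{\rm R}$.

For $\ell\ge3$, let $C_\ell(a,b)$ be the cycle on $\ell$ nodes in which every link has label $(a,b)$ when read forward.

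**Proposition 4.2.** *For every profile $g$, the method $\mathcal H^g$ is an excisive and linear scale preserving chain method. The nodes of $C_3(r,1)$ merge at $g(r)$, so distinct profiles give distinct methods. The method is stable if and only if $g$ is Lipschitz.*

*Proof.* The function $f=f_g$ is nondecreasing in each argument and homogeneous of degree one, and $a\le f(a,b)\le\max(a,b)$. Reweighting commutes with passing to subnetworks. Hence (A1), (A2), (P1), and (P2) follow from the same properties of $\mathcal H^{\rm NR}$. Extend $f$ to infinite arguments by limits. Then (1) holds when $\mathcal F_\delta$ consists of the finite subsets of $\{q:f(q)>\delta\}$ and their transposes. Reweighting turns $C_3(r,1)$ into $C_3(g(r),1)$, whose nodes merge at $g(r)$.

Suppose that $g$ is $\kappa$-Lipschitz with $\kappa\ge1$. Then $f$ is $\kappa$-Lipschitz in $a$. It is $1$-Lipschitz in $b$, because it is constant for $b\le a$, while for $b\ge a$,
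$$f(a,b+\eta)\le(1+\eta/b)f(a,b)\le f(a,b)+\eta.$$
Together with $f(a,b)\le\max(a,b)$, this shows that reweighting increases the discrepancy of any relation $R$ by a factor of at most $\kappa+1$. Stability follows from that of $\mathcal H^{\rm NR}$.

Conversely, $C_3(r,1)$ and $C_3(r',1)$ are at distance at most $|r-r'|/2$. Comparing largest entries shows that their outputs are at distance at least $|g(r)-g(r')|/2$. So stability makes $g$ Lipschitz. ∎

Once $A_g$ is evaluated, the dendrogram of $\mathcal H^g$ on $n$ nodes takes $O(n^2\log n)$ time by Tarjan's algorithm [22]. Each breakdown number takes two maximum flow computations, with no restriction to a palette.

## 5. The classification

Our main result is the converse of Proposition 4.1.

**Theorem 5.1.** *Let $\mathcal H$ be an admissible method that is not a chain method. Then:*

*(i) $\mathcal H$ is not reducible.*

*(ii) There are a resolution $\delta$, a palette $\Pi$, and $\eta>0$ such that approximating breakdown numbers at $\delta$ within a factor $1+\eta$ is NP-hard on networks over $\Pi$. This holds both for suspect nodes and for suspect links.*

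*Consequently, an admissible method is reducible if and only if it is a chain method. If $\mathrm P\ne\mathrm{NP}$, node-certifiability and link-certifiability are each equivalent to these conditions.*

The hardness persists for inputs without infinite dissimilarities. For nodes, it also persists when every node other than $x,x'$ is suspect; see Remark A.7.

Excisiveness and linear scale preservation reduce the families $\mathcal F_\delta$ to a single profile.

**Theorem 5.2.** *The excisive and linear scale preserving chain methods are exactly the methods $\mathcal H^g$. Hence an admissible method is robust and reducible if and only if it equals $\mathcal H^g$ for a Lipschitz profile $g$. If $\mathrm P\ne\mathrm{NP}$, the same holds with either form of certifiability in place of reducibility.*

Such a method is therefore determined on all networks by its outputs on the triangles $C_3(r,1)$.

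Call a method *scale preserving* if $u_{(X,\psi\circ A)}=\psi\circ u_{(X,A)}$ for every increasing bijection $\psi$ of $[0,\infty)$.

**Corollary 5.3.** *Let $\mathcal H$ be admissible and reducible.*

*(a) If $\mathcal H$ has a finite collection of representers, then $\mathcal H=\mathcal H^{\rm R}$.*

*(b) If $\mathcal H$ is scale preserving, then $\mathcal H=\mathcal H^{\rm R}$ or $\mathcal H=\mathcal H^{\rm NR}$.*

*For every other admissible method that is finitely representable or scale preserving, computing either breakdown number is NP-hard.*

## 6. Illustration

Every cut of $C_\ell(a,b)$ has label set $\{(a,b),(b,a)\}$. By (1), this gives a *cycle test*: under a chain method, all nodes of $C_\ell(a,b)$ merge at one resolution, which does not depend on $\ell$. By Theorem 5.1, a single failure of this test proves both irreducibility and NP-hardness.

The semi-reciprocal method with parameter $t\ge3$ [9] joins nodes that reach each other by chains of at most $t$ nodes with small forward dissimilarities. It merges $C_3(1,2)$ at resolution $1$ and long cycles $C_\ell(1,2)$ at resolution $2$. So it falls on the hard side.

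The grafting method with parameter $\beta$ [9] merges two nodes at $\delta$ exactly when $u^{\rm NR}\le\delta$ and $u^{\rm R}\le\max(\delta,\beta)$. It is a chain method, although it is not linear scale preserving.

The method applied to economic data in [11] has the single representer $C_3(1,3)$. It merges $C_3(1,3)$ at $1$ and $C_4(1,3)$ at $3$. Thus its dendrogram can be computed in cubic time, but deciding whether a merger survives the removal of any $k$ sectors is NP-hard. On $C_3(r,1)$ it merges at $\max(r,1/3)$. Exactly one admissible, robust, and reducible method agrees with it on these triangles. That method applies nonreciprocal clustering to $\max\big(A(x,x'),A(x',x)/3\big)$.

## 7. Conclusion

Unless $\mathrm P=\mathrm{NP}$, certification against outliers, certification against spurious links, and elimination of hidden nodes are possible for the same admissible methods. Under the robustness properties of [11], these demands replace the choice of a collection of representers by the choice of one Lipschitz profile.

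Two variants of link deletion are not settled here. In the first, every link is suspect. In the second, a deletion removes only one of the two dissimilarities of a link.

## Appendix A. Relegated proofs

### A.1. Proof of Theorem 5.1(i)

Let $\mathcal H$ be admissible and reducible. We show that it is a chain method. Fix $\delta$; all mergers are at this resolution.

Let $B$ be a set of at least two nodes of a network $N$. Removing the links inside $B$ turns $N$ into a piece with terminals $B$. To *unfold $N$ over $B$*, start from the subnetwork $N|_B$ and attach one copy of this piece for each pair $\{b,b'\}\subseteq B$. In that copy, $b$ and $b'$ are the original nodes. All its other nodes are new, including the copies of the other terminals.

**Claim A.1.** *Nodes of $B$ that are merged in $N$ are merged in the unfolding.*

*Proof.* Let $Y$ be a mesh equivalent to the piece. The nodes are merged in $N|_B\cup Y$. In the unfolding, replace the copies of the piece by copies of $Y$, one at a time. This does not change the output on $B$. The network $N|_B\cup Y$ maps to the result: fix $B$, and send each hidden component of $Y$ into a copy whose pair contains the terminals linked to that component. Now apply (A2). ∎

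A *word* is a nonempty finite sequence of labels. Let $W$ be a finite set of words. A *$W$-ladder* is a network made of two disjoint node sets $K,L$ and a collection of chains from $K$ to $L$, called *rungs*, such that:

- each rung spells a word of $W$, and has its own inner nodes outside $K\cup L$;
- no two rungs have both the same start and the same end;
- every other link lies inside $K$ or inside $L$.

We say that $W$ *binds* if, in some $W$-ladder, a node $s\in K$ is merged with a node $t\in L$.

**Claim A.2.** *If $W$ binds, this is witnessed by a ladder whose rungs have distinct starts, and also by one whose rungs have distinct ends.*

*Proof.* Attach a new node to $s$ by a link with label $(\delta,\delta)$ and use it in place of $s$. Now no rung starts at $s$. Unfold over $L\cup\{s\}$. Add to $L$ the copies for pairs inside $L$. In the copy for $\{s,v\}$, keep as rungs those that end at $v$, and put all other new nodes on the side of $s$. The rungs ending at $v$ had distinct starts, and different copies have different new nodes. So this is a $W$-ladder with distinct starts, and $s,t$ remain merged by Claim A.1. The second statement is symmetric. ∎

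**Claim A.3.** *If $W_1$ and $W_2$ bind, so does the set $W_1W_2$ of concatenations.*

*Proof.* Take a witness $(K_1,L_1,s_1,t_1)$ for $W_1$ with distinct starts and a witness $(K_2,L_2,s_2,t_2)$ for $W_2$ with distinct ends. Identify $t_1$ with $s_2$. Then $s_1$ and $t_2$ are merged, and they remain so after unfolding over $K_1\cup L_2$.

Suppose that $b\in K_1$ starts a rung and $b'\in L_2$ ends one. These two rungs are unique. In the copy for $\{b,b'\}$, contract to one node all new nodes other than the inner nodes of these two rungs. What remains is a chain from $b$ to $b'$ that spells a word of $W_1W_2$. Every other copy is linked to at most one of $K_1$ and $L_2$, and we add it to that side. The contractions are dissimilarity reducing, so the resulting ladder is a witness. ∎

Let $\mathcal F_\delta$ consist of the finite label sets that do not bind, viewed as sets of one-letter words. A network with a cut whose label set lies in $Q$ is a $Q$-ladder. This proves the implication from right to left in (1).

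For the converse, let $N$ have $n$ nodes, and suppose that the label sets $Q_1,\dots,Q_r$ of the cuts from $x$ to $x'$ all bind. By Claim A.3, $W=(Q_1\cdots Q_r)^n$ binds. A word of $W$ consists of $n$ blocks of length $r$. Let $R_j$ be the set of nodes reachable from $x$ by a chain that spells a subsequence of the first $j$ blocks, with $R_0=\{x\}$. If $x'\notin R_j$, then $R_j$ is a cut from $x$ to $x'$. Block $j+1$ then contains the label of a link leaving $R_j$, so $R_{j+1}\supsetneq R_j$. Hence $x'\in R_n$.

Each rung of a $W$-ladder therefore maps to a chain from $x$ to $x'$ in $N$, by contracting the links whose letters were skipped. Sending $K$ to $x$ and $L$ to $x'$ maps the whole ladder to $N$. By (A2), $x$ and $x'$ are merged. This proves (1). ∎

### A.2. Proof of Theorem 5.1(ii)

Fix $\delta$ and a palette $\Pi$ containing $\delta$, and let $\varepsilon=\min\Pi$. Until the last part of the proof, all networks are over $\Pi$ and all mergers are at $\delta$.

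A *wire* is a link with label $(\varepsilon,\varepsilon)$. Its ends are merged, by (F1). A map is automatically dissimilarity reducing on any pair of distinct nodes that it sends to a wire or to a single node.

**Regimes.** A *colored network* is a network in which some nodes have color $0$ or $1$. A *morphism* is a dissimilarity reducing map that sends each colored node to a node of the same color. For a colored network $G$, form $G^\ell$ by adding two *poles* $s_0,s_1$ and joining each node of color $c$ to $s_c$ by its own chain of $\ell$ wires. Call $G$ *free* if the poles are unmerged in $G^\ell$ for some $\ell\ge1$. A morphism $G\to G'$ extends to a map $G^\ell\to(G')^\ell$, so $G$ is free whenever $G'$ is.

A disjoint union of free networks need not be free. Under $\mathcal H^{\rm NR}$, for instance, one of them may lead from color $0$ to color $1$ and the other may lead back. To combine gadgets we therefore work inside a *regime*: a family of colored networks that is maximal subject to all finite disjoint unions of its members being free. Since $G\sqcup G$ has a morphism to $G$, Zorn's lemma puts every free network in a regime. Fix a regime and call its members *valid*.

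**Claim A.4.**

*(a) Disjoint unions of valid networks are valid. So are one-node networks, and networks with a morphism to a valid network.*

*(b) Given finitely many invalid networks, there is a valid $Z$ whose disjoint union with each of them is not free.*

*(c) In a valid network, no chain of wires joins nodes of different colors. An uncolored node joined by a chain of wires to a node of color $c$ can be given color $c$ without losing validity.*

*Proof.* By maximality, $G$ is valid if and only if $Z\sqcup G$ is free for every finite disjoint union $Z$ of valid networks. This gives (a) and (b); a single node is collapsed, with its chain if it has one, onto a pole. In (c), a chain of wires between different colors would merge the poles. If $G'$ arises by giving color $c$ to a node that is $j$ wires away from a node of that color, then $(Z\sqcup G')^{\ell+j}$ maps to $(Z\sqcup G)^\ell$. So $G'$ is valid. ∎

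**Gadgets.** A *gadget* $\Gamma$ is a colored network with a set of suspects and two disjoint sets $X_1,X_2$ of uncolored nodes, its *ports*. It has *node type* or *link type* according to its suspects. For $\sigma\in\{0,1\}^2$, obtain $\Gamma_\sigma$ by giving color $\sigma_i$ to all of $X_i$. Let $\varphi(\sigma)\in\{0,1,\dots,\infty\}$ be the least number of suspects whose deletion makes $\Gamma_\sigma$ valid. The gadget is *frustrated* if
$$\varphi(0,1)+\varphi(1,0)<\varphi(0,0)+\varphi(1,1). \tag{3}$$
In particular, the left side is then finite.

A *connector* is a chain of two wires through a new node. It carries one suspect: the middle node for node type, or one of its wires for link type. It is *cut* if that suspect is deleted.

**Lemma A.5.** *Suppose that, for at least one of the two types, no gadget is frustrated. Then there is a set $U$ of labels with the following property. A colored network is valid if and only if its coloring extends to all nodes so that every link from color $0$ to color $1$ has its label in $U$.*

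*Proof.* We build gadgets of a type for which none is frustrated.

*Step 1: every valid coloring extends to a valid coloring of all nodes.* Otherwise, coloring one node at a time, we reach a valid $G$ with an uncolored node $z$ that accepts neither color. Add nodes $o_0,o_1$ of colors $0,1$, one-node ports $x_1,x_2$, and uncolored nodes $p,q$. Place two connectors on each of the pairs $po_1$, $pz$, $qo_0$, $qz$. Place one on each of $px_1$, $qx_2$, $pq$.

Color the ports and cut some connectors. Consider three classes: the new nodes of color $0$, the new nodes of color $1$, and $\{z\}$. If uncut connectors join two classes, the network is invalid, by Claim A.4(c) and the choice of $z$. If not, it has a morphism to $G\sqcup\{o_0\}\sqcup\{o_1\}$ and is valid. Thus $\varphi(\sigma)$ is the least number of connectors between different classes, over all assignments of $p,q$ to classes. The connector $pq$ costs $1$ if their classes differ. The other costs are:

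| | class $0$ | class $1$ | class $z$ |
|---|---|---|---|
| $p$ | $4+\sigma_1$ | $3-\sigma_1$ | $3$ |
| $q$ | $2+\sigma_2$ | $5-\sigma_2$ | $3$ |

Hence $\varphi(1,0)=5$ and the other three values are $6$. The gadget is frustrated, a contradiction.

*Step 2: valid colorings form a lattice.* In a given network, call a node set *good* if coloring it $0$ and its complement $1$ is valid. If $K,K'$ are good, then so are $K\cap K'$ and $K\cup K'$. To see this, take the ports $K\setminus K'$ and $K'\setminus K$. Give color $0$ to $K\cap K'$ and color $1$ to the complement of $K\cup K'$, and declare no suspects. Then $\varphi(0,1)=\varphi(1,0)=0$. As (3) fails, $\varphi(0,0)=\varphi(1,1)=0$.

We record a consequence.

(∗) *Suppose that all nodes are colored, and that the set $K$ of nodes of color $0$ is nonempty and pairwise wired. If the subnetwork on $K\cup L'$ is valid for each connected component $L'$ of the nodes of color $1$, then the network is valid.*

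Indeed, recolor all components except $L'$ with $0$. Collapsing them onto one node of $K$ is a morphism to the subnetwork on $K\cup L'$. So the complement of each $L'$ is good, and hence so is the intersection $K$ of these complements.

*Step 3: only the labels between the colors matter.* Let $U$ be the set of labels $q$ for which a single link with label $q$, from color $0$ to color $1$, is valid. Subnetworks of valid networks are valid, so Step 1 gives the "only if" part of the lemma. For the "if" part, it suffices to treat networks in which all nodes are colored.

Suppose that such a network $G$ is invalid although all its links from color $0$ to color $1$ have labels in $U$. Choose $G$ with the fewest nodes, and let $K,L$ be its classes of colors $0,1$. Both are nonempty, and $G$ has at least three nodes. The argument is symmetric in the colors, so assume $|L|\ge2$. Turn all pairs inside $K$ and inside $L$ into wires, which keeps $G$ invalid. Then delete links that meet $L$ for as long as $G$ stays invalid. Now $K$ is pairwise wired and all links inside $L$ are wires. Deleting any node, or any link that meets $L$, makes $G$ valid.

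*Case 1: the type is node, or the type is link and $L$ contains at least two links.* Choose distinct nodes $e_1,e_2$ of $L$ for node type, and distinct wires $e_1,e_2$ inside $L$ for link type. These are the suspects. Glue to $G$ two further copies $G_1,G_2$ of it, where $G_i$ shares with $G$ exactly $e_i$, including its ends if it is a wire. The port $X_i$ is the copy of $K$ in $G_i$. All other nodes keep their colors.

The gadget contains $G$, so $\varphi(1,1)\ge1$. For $\sigma=(0,0)$, each $G_i$ is an invalid subnetwork whose only suspect is $e_i$. So $\varphi(0,0)\ge2$.

For $\sigma=(0,1)$, delete $e_1$ and fold $G_1$ onto $G$. The copy $G_2$ has color $1$ throughout, so it retracts onto $e_2$. This is a morphism to the valid network $G-e_1$. Hence $\varphi(0,1)\le1$, and likewise $\varphi(1,0)\le1$. The gadget is frustrated.

*Case 2: the type is link and $L$ contains at most one link.* By (∗) and the minimality of $G$, the set $L$ is connected. So it consists of two nodes $v,w$ and a wire $e$. The node $v$ has a link $\alpha$ to $K$, since otherwise collapsing $v$ onto $w$ would be a morphism to $G-v$. Likewise $w$ has a link $\beta$ to $K$.

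Take $K$ and two copies $\{v_1,w_1\}$, $\{v_2,w_2\}$ of $L$, each attached to $K$ as in $G$. Write $e_i,\alpha_i,\beta_i$ for the corresponding copies of $e,\alpha,\beta$. Add a wire $v_2w_1$. For $i=1,2$, add an uncolored copy $X_i$ of $K$ as a port, attached to $\{v_i,w_i\}$ as in $G$. The suspects are $e_1,\beta_1,\alpha_2,e_2$.

The sets $K\cup\{v_1,w_1\}$, $K\cup\{v_2,w_1\}$, and $K\cup\{v_2,w_2\}$ induce copies of $G$. A successful deletion must therefore meet each of
$$\{e_1,\beta_1\},\qquad\{\beta_1,\alpha_2\},\qquad\{\alpha_2,e_2\}.$$
Thus $\varphi(1,1)\ge2$. If $\sigma_i=0$, then $X_i\cup\{v_i,w_i\}$ induces another copy of $G$, which forces the deletion of $e_i$. Thus $\varphi(0,0)\ge3$.

For $\sigma=(0,1)$, delete $e_1$ and $\alpha_2$. Fold $X_1$ onto $K$ and collapse $X_2$ onto $v_2$. This is a morphism, because the links from $K$ to $v_1,w_1$ and the wire $e_2$ are intact. In its image, the components of color $1$ are $\{v_1\}$ and $\{w_1,v_2,w_2\}$. Together with $K$, they have morphisms to $G-w$ and $G-\alpha$, respectively. So the image is valid by (∗), and $\varphi(0,1)\le2$. Symmetrically, deleting $e_2$ and $\beta_1$ gives $\varphi(1,0)\le2$. The gadget is frustrated.

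Both cases contradict the hypothesis. ∎

**Lemma A.6.** *If a frustrated gadget exists, then for some $\eta>0$ it is NP-hard to approximate breakdown numbers of its type within a factor $1+\eta$.*

*Proof.* Let $\Gamma$ be frustrated. To remove infinite values, put $k=\varphi(0,1)+\varphi(1,0)+1$ and
$$\Phi(\sigma)=\min_{\tau\in\{0,1\}^2}\big(\varphi(\tau)+k\,d(\sigma,\tau)\big),$$
where $d$ is the Hamming distance. Then $\Phi$ is finite, $\Phi\le\varphi$, and $\Phi(c,c)\ge\min(\varphi(c,c),k)$. By (3),
$$\gamma:=\Phi(0,0)+\Phi(1,1)-\Phi(0,1)-\Phi(1,0)\ge1.$$
Put $b=\max\Phi$ and $\lambda=8b+2\Phi(0,0)+2\Phi(1,1)$.

Finitely many colored networks arise from the $\Gamma_\tau$ by deleting suspects. Choose $Z$ as in Claim A.4(b) for the invalid ones. Let $Z_+$ be the disjoint union of $Z$ and all the valid ones. Choose $\ell$ such that the poles are unmerged in $Z_+^\ell$. All these objects are fixed in advance of the input.

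Given a graph with $m$ edges and no isolated vertices, build a network $N$ from $Z^\ell$ as follows.

- For each vertex $v$, add a node $v$, called a *switch*. Join it to each pole $s_c$ by $\deg(v)\,(2b+\Phi(c,c))$ connectors.
- For each ordered pair $(v,w)$ of adjacent vertices, add a *cell*. It has two further switches $a_1,a_2$, each joined to each pole by $b$ connectors. It has $k$ connectors from $v$ to $a_1$ and $k$ from $w$ to $a_2$. Finally, it has a copy of $\Gamma$. Chains of $\ell$ wires join each colored node of this copy to its pole, and each node of $X_i$ to $a_i$.

The suspects are those of the connectors and of the copies of $\Gamma$. We claim that the breakdown number of $s_0,s_1$ is
$$\lambda m-\gamma\cdot\mathrm{maxcut}. \tag{4}$$

*Upper bound.* Give each vertex $v$ a color $c_v$, and give $s_c$ color $c$. In each cell, color $(a_1,a_2)$ by a $\tau$ attaining $\Phi(c_v,c_w)$, and make an optimal deletion in $\Gamma_\tau$. Among the connectors at switches, cut those whose ends have different colors.

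What remains maps to $Z_+^\ell$. Indeed, send each switch to the pole of its color. Send the remains of connectors, and the chains that led to deleted nodes, to the pole receiving the node to which they are attached. Send each remaining gadget, with its chains, to its copy in $Z_+^\ell$. Hence the poles are unmerged.

Distributing the cost of each vertex switch over its edges, an edge $vw$ accounts for
$$8b+\Phi(1-c_v,1-c_v)+\Phi(1-c_w,1-c_w)+\Phi(c_v,c_w)+\Phi(c_w,c_v) \tag{5}$$
deletions. This equals $\lambda$ if $c_v=c_w$, and $\lambda-\gamma$ otherwise.

*Lower bound.* Take any deletion that leaves the poles unmerged. No switch keeps uncut connectors to both poles. Give a switch color $c$ if it keeps one to $s_c$. Otherwise call it *loose* and color it arbitrarily. On its connectors to the poles, each switch pays at least what it paid in the upper bound. A loose vertex switch $v$ pays at least $2b\deg(v)$ more, and any other loose switch pays $b$ more.

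Consider a cell in which none of $v,w,a_1,a_2$ is loose, and let $\tau$ be the colors of $a_1,a_2$. All its connectors between switches of different colors are cut, at a cost of $k\,d((c_v,c_w),\tau)$. The remainder $\Gamma'$ of $\Gamma_\tau$ is valid. Otherwise the poles would be merged in $(Z\sqcup\Gamma')^{\ell+2}$, which maps to the remainder of $N$ with the poles fixed. So the cell pays at least $\Phi(c_v,c_w)$.

For every other cell, the surplus of a loose switch covers the amount $\Phi(c_v,c_w)\le b$, since $v$ belongs to $2\deg(v)$ cells. The total cost is thus at least the sum of (5) over all edges. This proves (4).

It is NP-hard to approximate the size of a maximum cut within some constant factor greater than one [4, 21]. Since $\mathrm{maxcut}\ge m/2$, approximating (4) within $1+\eta$ determines $\mathrm{maxcut}$ with relative error at most $2\eta\lambda/\gamma$. A small $\eta$ proves the lemma. ∎

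**Completion of the proof.** If some choice of $\delta$, of $\Pi\ni\delta$, and of a regime has frustrated gadgets of both types, Lemma A.6 gives the conclusion. Suppose that no choice does. We show that $\mathcal H$ is then a chain method, contrary to hypothesis.

Fix $\delta$. For each palette $\Pi\ni\delta$, let $\mathcal U_\Pi$ be the family of sets $U$ that Lemma A.5 gives for its regimes. By (F1), none contains $(\delta,\delta)$. In a network over $\Pi$, give $x$ color $0$ and $x'$ color $1$. The two added chains can be collapsed onto $x$ and $x'$, so this colored network is free exactly when $x,x'$ are unmerged. It is free exactly when it is valid in some regime. Therefore (1) holds for networks over $\Pi$, with $\mathcal U_\Pi$ in place of $\mathcal F_\delta$.

Put $\mathcal F_\delta=\bigcup_\Pi\mathcal U_\Pi$. It remains to check that different palettes are consistent. Suppose that a cut of a network over $\Pi'\ni\delta$ has label set $Q\subseteq U\in\mathcal U_\Pi$. Form two blocks of nodes with all inner labels $(\delta,\delta)$, joined by one link for each label in $Q$. This test network is over both $\Pi$ and $\Pi'$. By the criterion for $\Pi$, its blocks are unmerged. By the criterion for $\Pi'$, some cut from the first block to the second has its label set inside a member $U'$ of $\mathcal U_{\Pi'}$. That cut cannot split a block, so $Q\subseteq U'$. Hence (1) holds for all networks. ∎

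**Remark A.7.** In Lemma A.6, choose $M\ge\max\Pi$ such that the poles of $Z_+^\ell$ remain unmerged when $\infty$ is replaced by $M$. Making the same replacement in $N$ preserves both bounds in (4). For node type, replace each non-suspect node other than the poles by $\lambda m+1$ pairwise wired copies with the same outside links. The new network maps to the old one, and any $\lambda m$ deletions spare one copy of each such node. So (4) also holds when all nodes other than the poles are suspect.

### A.3. Proof of Theorem 5.2

By Propositions 4.1 and 4.2 and Theorem 5.1, it suffices to show that a chain method with (P1) and (P2) has the form (2). In this subsection all dissimilarities are finite. Let $\mathcal F$ be the family of sets of finite labels contained in a member of $\mathcal F_1$, and work at resolution $1$.

By (A1), no member of $\mathcal F$ contains a label at most $(1,1)$. Call a node set with all inner labels $(1,1)$ a *block*. A cut with label set in $\mathcal F$ cannot split a block. Hence a nonempty finite set $Q$ belongs to $\mathcal F$ if and only if two blocks joined by exactly the labels of $Q$ are unmerged, however these labels are arranged. This has three consequences.

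1. The family $\mathcal F$ is closed under transposition, since ultrametrics are symmetric.
2. If $q\in Q\in\mathcal F$ and $q'\ge q$, then $Q\cup\{q'\}\in\mathcal F$, by (A2).
3. Every finite subset of $U_0=\{(a,b):a>1\}$ belongs to $\mathcal F$, by (F2).

Excisiveness gives one more:
$$Q_1,Q_2\in\mathcal F\quad\Longrightarrow\quad Q_1\cup Q_2\in\mathcal F\ \text{ or }\ Q_1^T\cup Q_2\in\mathcal F. \tag{6}$$
To prove this, we may assume that both sets are nonempty. Take three large blocks $Y_1,Y_2,Y_3$. Use exactly the labels $Q_1$ from $Y_1$ to $Y_3$, the same labels from $Y_2$ to $Y_3$, and exactly $Q_2$ from $Y_1$ to $Y_2$. The block $Y_3$ is unmerged with the others. If $Y_1$ and $Y_2$ were merged, their union would be a cluster. By (P1) they would then be merged in the subnetwork on $Y_1\cup Y_2$, contradicting $Q_2\in\mathcal F$. So some cut from $Y_1$ to $Y_2$ has its label set in $\mathcal F$. The cut is $Y_1$ or $Y_1\cup Y_3$, and these give the two alternatives in (6).

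Define
$$\mathcal F^+=\{Q:\ Q\cup V\in\mathcal F\text{ for every finite }V\subset U_0\}.$$
For each $Q\in\mathcal F$, either $Q$ or $Q^T$ lies in $\mathcal F^+$. Otherwise the union $V$ of two witnesses would satisfy $Q\cup V\notin\mathcal F$ and $Q^T\cup V\notin\mathcal F$, contradicting (6).

The family $\mathcal F^+$ is closed under unions. Let $Q_1,Q_2\in\mathcal F^+$, and let $V\subset U_0$ be finite. Each label in $Q_1\cup Q_2$ has a coordinate greater than $1$, so we may enlarge $V$ until $Q_1\cup Q_2\subseteq V\cup V^T$. Apply (6) to $Q_1\cup V$ and $Q_2\cup V$. The first alternative gives $Q_1\cup Q_2\cup V\in\mathcal F$. The second gives a member of $\mathcal F$ that contains $V\cup V^T$, and so leads to the same conclusion.

Thus $\mathcal F^+$ consists of all finite subsets of $U=\bigcup\mathcal F^+$, and $\mathcal F$ consists of the finite subsets of $U$ and of $U^T$. By the facts above, the complement $D$ of $U$ in $(0,\infty)^2$ is closed downward, and
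$$(0,1]^2\subseteq D\subseteq\{(a,b):a\le1\}.$$
By (1), the clusters at resolution $1$ are the strong components of the digraph of ordered pairs with labels in $D$. By (P2), the same holds at resolution $\delta$ with $\delta D$ in place of $D$.

Put $f(q)=\inf\{\delta>0:q\in\delta D\}$. This function is nondecreasing and homogeneous of degree one, and $a\le f(a,b)\le\max(a,b)$. Since
$$\{q:f(q)<\delta\}\subseteq\delta D\subseteq\{q:f(q)\le\delta\},$$
the method is nonreciprocal clustering after reweighting by $f$. Finally, let $g(r)=f(r,1)$. Then $g$ is nondecreasing, $g(1)=1$, and $g(r)/r=f(1,1/r)$ is nonincreasing. So $g$ is a profile and $f=f_g$. ∎

### A.4. Proof of Corollary 5.3

By Theorem 5.1(i), $\mathcal H$ is a chain method. We use only this property, so the final assertion follows from Theorem 5.1(ii).

(a) The method satisfies (P1) and (P2), so it equals some $\mathcal H^g$. Fix $r,\delta<1$, and let $\ell\ge3$ exceed the size of every representer. Consider $C_\ell(r,1)$, with its infinite dissimilarities replaced by a large $M$. A dissimilarity reducing map from $\delta\cdot\omega$ sends each defined pair to a single node or to two neighbors on the cycle. Its image is therefore a proper arc of the cycle, and this arc is a single cluster at $\delta$ when clustered by itself. By (F2), the arc has only one node. So no two nodes of the cycle are merged at $\delta$. The cycle test of Section 6 gives $g(r)>\delta$. Hence $g\equiv1$.

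(b) Let $A,A'$ be finite dissimilarities on $X$ such that $A'\le\delta'$ wherever $A\le\delta$. For each $\eta>0$, there is an increasing bijection $\psi$ with $\psi(\delta)=\delta'+\eta$ and $\psi\circ A\ge A'$. By (A2) and scale preservation, nodes merged at $\delta$ under $A$ are merged at $\delta'+\eta$ under $A'$. Letting $\eta\to0$, they are merged at $\delta'$.

Apply this in both directions. The clusters of $A$ at $\delta$ are then the clusters at $1$ of the network whose off-diagonal entries are $1$ where $A\le\delta$ and $2$ elsewhere. For such networks we use the facts of Section A.3 that precede (6), which do not require (P1). No member of $\mathcal F$ contains $(1,1)$. The sets $\{(2,1),(2,2)\}$ and $\{(1,2),(2,2)\}$ belong to $\mathcal F$. The sets $\{(1,2),(2,1)\}$ and $\{(1,2),(2,1),(2,2)\}$ either both belong to $\mathcal F$ or both do not. By (1), the method is $\mathcal H^{\rm R}$ in the first case and $\mathcal H^{\rm NR}$ in the second. ∎
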